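\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,indentfirst}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\newcommand{\ph}{\varphi}

\title{A Characterization of a Class of Separate Ratio-Type Copulas in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric family of copulas can be used only once its admissible parameters are known. We study this question for the Separate Ratio-Type Copulas $u_1\cdots u_d/(1-\theta f_1(u_1)\cdots f_d(u_d))$. For $d=2$, Adwan and Sottocornola answered it for decreasing concave generators subject to an additional inequality linking the two generators.

We find the exact range of $\theta$ in every dimension $d\geq2$, for nonnegative absolutely continuous generators that vanish at $1$ and satisfy $f+u|f'|\leq -f'(1)<\infty$. This removes the linking inequality and allows generators that are neither monotonic nor concave. For $d=2$ and arbitrary nonincreasing absolutely continuous generators vanishing at $1$, we find all the positive admissible parameters. We find the negative ones when $-uf'/f$ is nondecreasing, and we show that in general they need not form an interval.
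\end{abstract}

\section{Introduction}

By Sklar's theorem \cite{S}, a joint distribution splits into its margins and a copula, which carries the dependence between the variables. Families of copulas given by simple formulas are therefore useful in finance, hydrology and many other fields \cite{J,N}. The first question about such a formula is which values of its parameter actually produce a copula.

Let $I=[0,1]$. The bivariate \textit{Separate Ratio-Type Copulas} have the form
\begin{equation}\label{D2}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)},\qquad u,v\in I,\quad\theta\in\mathbb R .
\end{equation}
The generators $f=1-u$, $g=1-v$ give the Ali--Mikhail--Haq family. Put
$$
G=(f-uf')(g-vg')-2uvf'g',\qquad \alpha_1=\min G,\qquad \alpha_2=\max G .
$$
El Ktaibi, Bentoumi and Mesfioui \cite{KBM} proved that \eqref{D2} is a copula for $1/\alpha_1\leq\theta\leq1/\alpha_2$ if $fg\leq1-uv$ and the first two of the following assumptions hold. Here $a=-f'(1)$ and $b=-g'(1)$ are understood to be finite.
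\begin{itemize}
\item[B1.] $f(0)=g(0)=1$ and $f(1)=g(1)=0$.
\item[B2.] Both generators are strictly decreasing.
\item[B3.] Both generators are concave.
\item[B4.] $f\cdot(1-vg')+g\cdot(1-uf')\leq\max\{a,b\}+1$.
\end{itemize}
Adwan and Sottocornola \cite[Theorem 7.1]{AS} showed that, under all four assumptions, this interval is the exact range of $\theta$ and equals
\begin{equation}\label{int2}
\left[-\frac1{ab},\ \frac1{\max\{a,b\}}\right].
\end{equation}
More recently, in a study of Spearman's $\rho$, El Ktaibi, Portaluri and Sottocornola \cite[Section 2]{KPS} showed that $\theta(f-uf')\leq1$ and $\theta(g-vg')\leq1$ are necessary for nonincreasing $C^1$ generators verifying B1. They also proved that $\theta=1/a$ gives a copula for the particular generators $f=g=\min\{1,a(1-u)\}$, $a>1$, for which B4 can fail.

All these results are bivariate. We consider, for any $d\geq2$,
\begin{equation}\label{Dd}
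D_\theta(u_1,\dots,u_d)=\frac{u_1\cdots u_d}{1-\theta f_1(u_1)\cdots f_d(u_d)},
\end{equation}
with nonnegative absolutely continuous generators vanishing at $1$. This paper has three goals:
\begin{itemize}
\item To find the exact range of $\theta$ in every dimension when each generator satisfies $f+u|f'|\leq-f'(1)<\infty$ (Theorem \ref{main}). This condition follows from B1--B3, so B4 is not needed. It requires neither monotonicity nor concavity.
\item For $d=2$ and nonincreasing generators, to find all the positive parameters that give a copula and, when $0<a,b<\infty$, to give necessary and sufficient conditions for the range to be \eqref{int2} (Theorem \ref{biv}).
\item In the same bivariate setting, to find the negative parameters when $-uf'/f$ is nondecreasing (Theorem \ref{neg}), and to show that otherwise they need not form an interval (Example \ref{gap}).
\end{itemize}

\section{Multivariate copulas}

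We use the standard definition \cite{N}.

\begin{defi}
A function $C:I^d\to I$ is a copula if:
\begin{enumerate}
\item $C=0$ when some coordinate is $0$, and $C=u_i$ when all the coordinates other than $u_i$ are $1$;
\item every box in $I^d$ has nonnegative $C$-volume (the mixed difference of $C$ over its vertices).
\end{enumerate}
\end{defi}

We set $D_\theta=0$ when some $u_i=0$. We call $\theta$ \textit{admissible} if the denominator in \eqref{Dd} does not vanish on $(0,1]^d$ and $D_\theta$ is a copula. The first condition in the definition holds because $f_i(1)=0$. Inequalities involving derivatives are meant almost everywhere, and the corresponding suprema and infima are essential ones.

For $d=2$ we write $f,g$ for $f_1,f_2$. Differentiation gives
\begin{equation}\label{der}
\frac{\partial D_\theta}{\partial u}=\frac{v\,[1-\theta g(f-uf')]}{(1-\theta fg)^2},\qquad
\frac{\partial^2D_\theta}{\partial u\,\partial v}=\frac{R_\theta}{(1-\theta fg)^3},
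\end{equation}
where, with $W=fg(f-uf')(g-vg')$,
\begin{align}
R_\theta&=[1-\theta g(f-uf')]\,[1-\theta f(g-vg')]+\theta uvf'g'\label{R1}\\
&=1+\theta(f+uf')(g+vg')-3\theta fg+\theta^2W\label{R2}\\
&=1-\theta(G+fg)+\theta^2W.\label{R3}
\end{align}
If $\theta<0$, the denominator is at least $1$. Then $D_\theta$ is absolutely continuous in $u$, $\partial D_\theta/\partial u$ is absolutely continuous in $v$, and the mixed derivative is integrable. Hence a negative $\theta$ is admissible if and only if $R_\theta\geq0$.

\section{The assumptions}

We shall use two conditions, each involving a single generator:
\begin{itemize}
\item[C1.] $f$ is absolutely continuous on $I$, $f\geq0$, $f(1)=0$ and $\sup(f+uf')=1$.
\item[C2.] $a=-f'(1)$ exists, is finite, and $f+u|f'|\leq a$.
\end{itemize}
The last equality in C1 is a normalization. The supremum is positive if $f\not\equiv0$ and finite under C2, and dividing $f$ by it only rescales $\theta$. We put
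$$M=\sup(f-uf').$$
We write $a_i,M_i$ for the constants of $f_i$, and $b,N$ for those of $g$.

\begin{rem}\label{basic}
Under C1 we have $f\leq1$ and $f\leq M(1-u)$ for $u<1$, and C2 is equivalent to $1\leq a=M<\infty$. A nonincreasing absolutely continuous $f$ with $f(1)=0$ verifies C1 if and only if $f(0)=1$.
\end{rem}
\begin{proof}
Integrating $(uf)'=f+uf'$ from $0$ to $u$ gives $f\leq\sup(f+uf')$. If $f$ is nonincreasing, we also have $f+uf'\leq f(0)$, so this supremum is $f(0)$. As in \cite[Proposition 2.3]{KPS}, integrating $(f/u)'\geq-M/u^2$ from $u$ to $1$ gives $f\leq M(1-u)$. In particular $a\leq M$. Finally, $\sup(f+u|f'|)=\max\{1,M\}$.
\end{proof}

\begin{rem}\label{conc}
If $f$ is concave, verifies C1 and has $a<\infty$, then $0\leq f-uf'\leq a$ and $M=a>0$. Moreover, B1--B3 imply C1 and C2.
\end{rem}
\begin{proof}
Concavity gives $f-uf'\geq f(0)\geq0$, $f\leq a(1-u)$ and $-f'\leq a$. The first claim follows, since $a\leq M$ and $f\not\equiv0$. Under B1--B3 all the slopes of $f$ lie in $[-a,0]$, so $f$ is Lipschitz, and $a\geq f(0)=1$. Now apply Remark \ref{basic}.
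\end{proof}

The next necessary condition extends the bivariate boundary conditions used in \cite{AS,KPS}.

\begin{rem}\label{nec}
Let $f_1,\dots,f_d$ verify C1, with $a_1,\dots,a_d$ finite. If $\theta$ is admissible, then
\begin{equation}\label{edge}
1+(-1)^{d-1}\theta\,a_2\cdots a_d\,\xi\geq0
\end{equation}
for $\xi=1$, for $\xi=-a_1$, and for every value $\xi$ of $f_1+uf_1'$ on $(0,1)$.
\end{rem}
\begin{proof}
The function
$$D_\theta-\prod_i u_i=\frac{\theta\prod_i u_if_i}{1-\theta\prod_i f_i}$$
vanishes when a coordinate equals $1$. Let $0<y<z\leq1$. The $D_\theta$-volume of $[y,z]\times[1-\varepsilon,1]^{d-1}$, divided by $\varepsilon^{d-1}$, therefore tends to
$$z-y+(-1)^{d-1}\theta\,a_2\cdots a_d\,[zf_1(z)-yf_1(y)]$$
as $\varepsilon\to0$. So \eqref{edge} holds for all the difference quotients of $uf_1$ and for their limits. These include the listed values.
\end{proof}

\section{The partial sums}

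Expanding \eqref{Dd} as a geometric series will lead to products of the numbers
$$\ph_k(r)=\frac{1-kr}{(1+|r|)^k},\qquad r\in\mathbb R,\quad k=0,1,2,\dots$$
We collect their elementary properties.

\begin{rem}\label{phi}
For every $r$ we have $|\ph_k(r)|\leq1$. If $r\leq0$, then $\ph_k(r)$ is positive and nonincreasing in $k$. If $r>0$, $x=1/(1+r)$ and $\ph_k=\ph_k(r)$, then:
\begin{itemize}
\item[(a)] $\sum_{k\leq K}\ph_k=(K+1)x^K$ for $K\geq0$. If $r\geq1$, also $\sum_{k>K}|\ph_k|=(K+1)x^K$.
\item[(b)] $\ph_k\geq-1/4$ if $k\geq3$ or $r\leq1$.
\item[(c)] $\max\{1,kr\}^2\leq(1+r)^k$ if $k\geq4$.
\item[(d)] $|1-k\rho|\,|\ph_k|\leq1$ if $0\leq\rho\leq\min\{1,r\}$ and $kr\geq1$.
\end{itemize}
\end{rem}
\begin{proof}
The first two claims follow from $1+(k+1)|r|\leq(1+k|r|)(1+|r|)$.

(a) We have $\ph_k=(k+1)x^k-kx^{k-1}$, so the sum telescopes and the full series is $0$. If $r\geq1$, then $\ph_k\leq0$ for $k\geq1$.

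(b) Put $z=kr$. For $k\geq3$, Bernoulli's inequality and the tangent line at $z=3$ give $(1+r)^k\geq(1+z/3)^3\geq4(z-1)$. For $r\leq1$ we have $\ph_0,\ph_1\geq0$ and $(1+r)^2-4(2r-1)=(1-r)(5-r)\geq0$.

(c) Similarly, $(1+r)^{k/2}\geq(1+z/4)^2\geq\max\{1,z\}$.

(d) For $k\leq2$ both factors are at most $1$. For $k=3$ they are at most $2$ and $1/4$. For $k\geq4$ use (c).
\end{proof}

The next step reduces a product to a power. The device is classical; Hoeffding \cite{H} used it for sums of independent Bernoulli variables.

\begin{rem}\label{diag}
Let $c_0,\dots,c_K\in\mathbb R$, $n\geq1$ and $r_1,\dots,r_n>0$. There are $m\in\{1,\dots,n\}$ and $r\geq\min_i r_i$ such that
$$\sum_{k\leq K}c_k\prod_{i=1}^n\ph_k(r_i)\geq\sum_{k\leq K}c_k\,\ph_k(r)^m.$$
\end{rem}
\begin{proof}
Let $\Lambda=\prod(1+r_i)>1$. The left side is the value at $s_i=1+r_i$ of
$$\sum_{k\leq K}c_k\Lambda^{-k}\prod_{i=1}^n(1+k-ks_i).$$
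This polynomial is symmetric, and affine in each variable. Among its minimizers on the compact set $\{s\in[1,\infty)^n:\prod s_i=\Lambda\}$, choose one with the largest $\sum s_i$.

Suppose that $1<s_i<s_j$. Keeping $s_is_j$ and the other coordinates fixed, we can both increase and decrease $s_i+s_j$, and the polynomial is an affine function of this sum. By minimality that affine function is constant, which contradicts our choice.

Hence $m\geq1$ coordinates share a value $1+r>1$ and the others equal $1$. Finally, $(1+r)^m=\Lambda$ gives $r\geq\min_i r_i$.
\end{proof}

Part (i) of the following theorem is a discrete relative of the positivity results for integrals of products of Laguerre polynomials in \cite{AIK}, which we do not use.

\begin{theo}\label{sums}
Let $n\geq1$ and $r,r_1,\dots,r_n>0$. Each of the following sequences, indexed by $k\geq0$, has nonnegative partial sums:
\begin{itemize}
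\item[(i)] $\prod_{i=1}^n\ph_k(r_i)$;
\item[(ii)] $(-1)^k(1-k\rho)\,\ph_k(r)$, where $-r\leq\rho\leq\min\{1,r\}$;
\item[(iii)] $(-1)^k(1-k\rho)\prod_{i=1}^n\ph_k(r_i)$, where $0\leq\rho\leq\min\{1,r_1,\dots,r_n\}$.
\end{itemize}
\end{theo}
\begin{proof}
We write $\ph_k=\ph_k(r)$, $x=1/(1+r)$ and $y^\pm=\max\{\pm y,0\}$. The letters (a)--(d) refer to Remark \ref{phi}.

\medskip
(i) By Remark \ref{diag} it is enough to treat $\ph_k^m$. The case of even $m$ is obvious and $m=1$ is (a). For odd $m\geq3$ the terms are first nonnegative and then negative, so we only need $\sum_{k\geq0}\ph_k^m\geq0$. If $r\geq1$, this follows from $\sum_{k\geq1}|\ph_k|^m\leq\sum_{k\geq1}|\ph_k|=1$.

Let $r<1$ and $j=\lfloor1/r\rfloor\geq1$. By (a),
$$L:=\sum_k\ph_k^+=\sum_k\ph_k^-=(j+1)x^j .$$
Maximizing $x^j(1-x)$ gives $(1-x)L\leq(j/(j+1))^j\leq1/2$. Again by (a),
$$\sum_k x^k\ph_k^+\geq\sum_kx^k\ph_k=(1-x)\sum_k(k+1)x^{2k}=\frac{1-x}{(1-x^2)^2}.$$
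The Cauchy--Schwarz inequality now yields
$$\sum_k(\ph_k^+)^2\geq(1-x^2)\Big(\sum_kx^k\ph_k^+\Big)^2\geq\frac1{(1-x)(1+x)^3}\geq\frac L4 .$$
By Jensen's inequality with weights $\ph_k^+/L$, and then by (b),
$$\sum_k(\ph_k^+)^m\geq4^{1-m}L\geq\sum_k(\ph_k^-)^m .$$

\medskip
(ii) Put $\nu=x/(1+x)<1/2$ and
$$p(k)=(1-k\rho)(1-kr),\qquad Q(k)=p(k-\nu)-\rho r\nu(1-\nu).$$
Since $p$ is a polynomial with quadratic term $\rho rk^2$, we have $(1-\nu)Q(k)+\nu Q(k+1)=p(k)$. Multiplying by $1+x$ and telescoping,
$$(1+x)\sum_{j<k}(-x)^jp(j)=Q(0)-(-x)^kQ(k).$$
So we must prove
\begin{equation}\label{Q}
(-1)^kQ(k)\leq(1+r)^kQ(0),\qquad k\geq1.
\end{equation}
Both sides are affine in $\rho$, so only the two extreme values of $\rho$ need checking.

\begin{itemize}
\item $\rho=\min\{1,r\}$. Here $Q(0)\geq(1+\nu r)-\nu r=1$. For even $k$,
$$Q(k)\leq|1-(k-\nu)\rho|\max\{1,kr\}\leq(1+r)^k,$$
because the first factor is at most $1$ for $k=2$, and (c) applies for $k\geq4$. For odd $k$, note that $p(k-\nu)$ is negative only if $(k-\nu)\rho<1<(k-\nu)r$. Hence $-p(k-\nu)\leq(k-\nu)r$, and $-Q(k)\leq kr\leq(1+r)^k$.

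\item $\rho=-r$. Here $Q(0)=1+r^2\nu(1-2\nu)\geq1$ and $Q(k)=Q(0)-r^2k(k-2\nu)$. So \eqref{Q} is clear for even $k$, and follows from (c) for odd $k\geq5$. For $k=1$ and $k=3$ the partial sums are $1$ and
$$1-x(1-r^2)+x^2(1-4r^2)=r(1-2x)^2+x^2 ,$$
and both are positive.
\end{itemize}

(iii) By Remark \ref{diag} it is enough to prove
$$\Sigma:=\sum_{k\leq K}(-1)^k(1-k\rho)\ph_k^m\geq0\qquad\text{for }0\leq\rho\leq\min\{1,r\}.$$
By (ii) we may assume $m\geq2$. If $r\geq1$, then (d) and (a) give $\Sigma\geq1-\sum_{k\geq1}|\ph_k|=0$.

Let $r<1$. As $\Sigma$ is affine in $\rho$, we may assume $\rho=0$ or $\rho=r$. Put $l=m$ or $l=m+1$ respectively, and
$$A_k=x^{mk}\big((1-kr)^+\big)^l,\qquad B_k=x^{mk}\big((kr-1)^+\big)^l .$$
Then $\Sigma=\sum_{k\leq K}(-1)^k\big(A_k+(-1)^lB_k\big)$. The sequence $A_k$ is nonnegative, nonincreasing and convex, being a product of such sequences. If $Kr\leq1$, only the $A_k$ occur and $\Sigma\geq0$.

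If $Kr>1$, we use the identity
$$2\sum_{k\geq0}(-1)^ky_k=y_0+\sum_{k\geq0}(-1)^k(y_k-y_{k+1}),$$
valid for finitely supported sequences. We have $A_0=1$ and $A_k=0$ for $k\geq K$, and the differences $A_k-A_{k+1}$ are nonnegative and nonincreasing. Hence $\sum_{k\leq K}(-1)^kA_k\geq1/2$.

The sequence $B_k$ starts at $0$ and is log-concave on its support, so it is unimodal. By (b) and (d), $B_k\leq1/4$. After replacing $B_k$ by $0$ for $k>K$, its total variation is thus at most $1/2$. The identity gives $|\sum_{k\leq K}(-1)^kB_k|\leq1/4$, and so $\Sigma\geq1/4$.
\end{proof}

\section{A preliminary result}

We can now prove the inequality that controls the density of $D_\theta$.

\begin{theo}\label{dens}
Let $d\geq2$, $0<|t|<1$, $r_1,\dots,r_d\in\mathbb R$ and $s_i=1+|r_i|$. Let $n$ be the number of positive $r_i$. Then
$$F:=\sum_{k\geq0}t^k\prod_{i=1}^d(1-kr_i)\geq0$$
in each of the following cases:
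\begin{itemize}
\item[(I)] $|t|\prod_is_i\leq1$;
\item[(II)] $(-1)^nt>0$, and $|t|\prod_{i\neq j}s_i\leq1$ for every $j$.
\end{itemize}
\end{theo}
\begin{proof}
By Abel summation, a sequence with nonnegative partial sums keeps this property when multiplied by a nonnegative nonincreasing sequence. We use this fact each time we apply Theorem \ref{sums}. Assume $r_1\geq\dots\geq r_d$ and put $\Psi_k=\prod_{i>n}\ph_k(r_i)$. This sequence is nonincreasing, with values in $(0,1]$.

\medskip
(I) With $\lambda=|t|\prod s_i\leq1$,
$$F=\sum_k\lambda^k\Psi_k\,(\operatorname{sgn}t)^k\prod_{i\leq n}\ph_k(r_i).$$
Apply Theorem \ref{sums}(i) if $t>0$, and Theorem \ref{sums}(iii) with $\rho=0$ if $t<0$. If $n=0$, use instead that $(\pm1)^k$ has nonnegative partial sums.

\medskip
(II) If $n=0$, all the terms are positive.

Let $n=1$, so that $t<0$. Define $r^*$ by $|t|(1+r^*)\prod_{i\geq3}s_i=1$. The hypothesis for $j=2$ and $j=1$ gives $r^*\geq r_1$ and $r^*\geq|r_2|$. For fixed $t,r_2,\dots,r_d$, the sum $F$ is affine in $r_1$. At $r_1=0$ it is nonnegative by (I). At $r_1=r^*$ it equals
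$$\sum_k(-1)^k(1-kr_2)\,\ph_k(r^*)\prod_{i\geq3}\ph_k(r_i),$$
which is nonnegative by Theorem \ref{sums}(ii). So $F\geq0$ for all $r_1\in[0,r^*]$.

Let $n\geq2$. With $\rho=r_n$ and $\lambda=|t|\prod_{i\neq n}s_i\leq1$,
$$F=\sum_k(-1)^{nk}\lambda^k\Psi_k\,(1-k\rho)\prod_{i<n}\ph_k(r_i).$$
There are three cases.
\begin{itemize}
\item $n$ is even. A term with $k\rho>1$ has exactly $n$ negative factors, so it is positive. Dropping these terms replaces $1-k\rho$ by the nonincreasing sequence $(1-k\rho)^+$, and Theorem \ref{sums}(i) applies.

\item $n$ is odd and $\rho\leq1$. Theorem \ref{sums}(iii) applies.

\item $n$ is odd and $\rho>1$. The terms with odd $k$ are positive. Since $n\geq3$, a term with even $k\geq2$ has modulus at most
$$|\ph_k(r_1)|\,\frac{(kr_2-1)^2}{(1+r_2)^k}.$$
For $k\geq4$ this is at most $|\ph_k(r_1)|$, by Remark \ref{phi}(c). For $k=2$ it is at most $x(2-3x)^3$, where $x=1/(1+r_1)<1/2$, because
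$$0<\frac{2r_2-1}{1+r_2}\leq\frac{2r_1-1}{1+r_1}=2-3x .$$
Remark \ref{phi}(a) with $K=3$ then gives
$$F\geq1-x(2-3x)^3-4x^3 .$$
If $x\geq1/3$, both subtracted terms are at most $1/2$. If $x<1/3$, they are at most $9/16$ (the value at $x=1/6$) and $4/27$. In both cases $F\geq0$.\qedhere
\end{itemize}
\end{proof}

This yields a sufficient condition with no assumption on the shape of the generators.

\begin{theo}\label{suff}
Let $d\geq2$ and let $f_1,\dots,f_d$ verify C1, with $M_1,\dots,M_d$ finite. If
\begin{equation}\label{J}
1+\theta\prod_{i\in J}(-M_i)\geq0\qquad\text{for every }J\subseteq\{1,\dots,d\},
\end{equation}
the empty product being $1$, then $\theta$ is admissible.
\end{theo}
\begin{proof}
The case $\theta=0$ is clear. By Remark \ref{basic} and \eqref{J}, we have $\theta\prod f_i\leq1-u_1$ if $\theta>0$, and $|\theta|\prod f_i\leq1$ if $\theta<0$. In particular the denominator is positive on $(0,1]^d$. Condition \eqref{J} still holds for $\eta\theta$ with $0<\eta<1$, and a pointwise limit of copulas is a copula. So we may assume $|\theta|\prod f_i\leq\eta<1$.

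Then $D_\theta=\sum_{k\geq0}\theta^k\prod_iu_if_i^k$, and each $u_if_i^k$ is absolutely continuous. Hence $D_\theta$ is the integral over $\prod[0,u_i]$ of
$$c=1+\sum_{k\geq1}\theta^k\prod_if_i^{k-1}(f_i+ku_if_i').$$
Termwise integration is justified because the $k$-th term is bounded by $|\theta|\eta^{k-1}k^d\prod\max\{1,M_i\}$. It remains to prove that $c\geq0$ at almost every interior point.

If some $f_i(u_i)=0$, then $u_i$ is a minimum point of $f_i$, so $f_i'(u_i)=0$ and $c=1$. Otherwise $c$ is the sum $F$ of Theorem \ref{dens}, with
$$t=\theta\prod_if_i,\qquad r_i=-\frac{u_if_i'}{f_i}.$$
Let $J=\{i:r_i>0\}$. Since $f_is_i=f_i+u_i|f_i'|$, we have
$$f_is_i\leq M_i\quad(i\in J),\qquad f_is_i\leq1\quad(i\notin J),$$
and $f_i\leq\min\{1,M_i\}$ for all $i$. Condition \eqref{J} says that $|\theta|\prod_{i\in J'}M_i\leq1$ for every set $J'$ with $(-1)^{|J'|}\theta<0$.

If $(-1)^{|J|}\theta<0$, then $|t|\prod s_i\leq|\theta|\prod_{i\in J}M_i\leq1$, which is case (I).

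If $(-1)^{|J|}\theta>0$, fix $j$ and let $J'$ be the symmetric difference of $J$ and $\{j\}$. Then
$$|t|\prod_{i\neq j}s_i=|\theta|f_j\prod_{i\neq j}f_is_i\leq|\theta|\prod_{i\in J'}M_i\leq1,$$
which is case (II).
\end{proof}

\section{The bivariate case}

In two dimensions, exact answers are also available for generators that do not verify C2. The necessity in part (ii) below is due to \cite[Proposition 2.4]{KPS} for $C^1$ generators.

\begin{theo}\label{biv}
Let $d=2$ and let $f,g$ verify C1.
\begin{itemize}
\item[(i)] If $f,g$ are concave, not necessarily monotonic, and $a,b$ are finite, the admissible set is \eqref{int2}.
\item[(ii)] If $f,g$ are nonincreasing, a positive $\theta$ is admissible if and only if $\theta\max\{M,N\}\leq1$.
\item[(iii)] If $f,g$ are nonincreasing and $0<a,b<\infty$, the admissible set is \eqref{int2} if and only if
$$\max\{M,N\}=\max\{a,b\},\qquad f+uf'\geq-a,\qquad g+vg'\geq-b .$$
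\end{itemize}
\end{theo}
\begin{proof}
(i) Remark \ref{nec}, applied to both orders of the variables, shows that every admissible $\theta$ lies in \eqref{int2}. The nonnegative values in \eqref{int2} are admissible by Theorem \ref{suff}, since $M=a$ and $N=b$. By Remark \ref{conc}, both $f$ and $f-uf'$ lie in $[0,a]$, so $|uf'|\leq a$. The same holds for $g$ and $b$. For $\theta<0$, formula \eqref{R1} then gives $R_\theta\geq1-|\theta|ab$.

(ii) Sufficiency is Theorem \ref{suff}. If $\theta$ is admissible, then $\partial D_\theta/\partial u\geq0$, so $\theta g(f-uf')\leq1$ by \eqref{der}. Letting $v\to0$ gives $\theta M\leq1$. In the same way $\theta N\leq1$.

(iii) By (ii), the positive part of the admissible set agrees with that of \eqref{int2} exactly when the first condition holds. By Remark \ref{nec}, no $\theta<-1/(ab)$ is admissible, and the admissibility of $-1/(ab)$ forces the other two conditions.

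Conversely, these two conditions give $f+uf'\in[-a,f]$ and $g+vg'\in[-b,g]$. For $-1/(ab)\leq\theta<0$, formula \eqref{R2} and $W\geq0$ then yield
\[R_\theta\geq1-|\theta|\max\{ab,fg\}+3|\theta|fg\geq0.\qedhere\]
\end{proof}

For negative $\theta$ and nonincreasing generators we use, where $fg>0$, the nonnegative variables $T=-\theta fg$, $r=-uf'/f$ and $q=-vg'/g$. Formula \eqref{R1} becomes
\begin{equation}\label{R4}
\begin{aligned}
R_\theta&=(1+T+Tr)(1+T+Tq)-Trq\\
&=(1+T)^2+T(1+T)(r+q)-T(1-T)rq .
\end{aligned}
\end{equation}
This expression is affine in $r$ and positive at $r=0$. So, once negative, it stays negative as $r$ increases. The formula and this observation appear in the proof of \cite[Lemma 3.1]{KPS}.

Let $\Delta=(G+fg)^2-4W$. Define
$$\Gamma=\tfrac12\big(G+fg-\sqrt\Delta\,\big)\ \text{ where }\Delta>0,\qquad\Gamma=0\ \text{ elsewhere},$$
and $\beta=\inf\Gamma$. This constant takes the place of $\alpha_1$.

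\begin{theo}\label{neg}
Let $f,g$ be nonincreasing and verify C1. Assume that $f>0$ on $[0,1)$ and that $-uf'/f$ is nondecreasing. Then a negative $\theta$ is admissible if and only if $\theta\beta\leq1$.
\end{theo}
\begin{proof}
Let $\theta<\theta'<0$ and suppose that $\theta'$ is not admissible. By Fubini's theorem there are $u_0\in(0,1)$ and a set $V\subset(0,1)$ of positive measure with $R_{\theta'}(u_0,v)<0$ for $v\in V$. We have $g>0$ on $V$, since $R_{\theta'}=1$ at interior zeros of $g$.

Choose $u_1\in(u_0,1)$ with $\theta f(u_1)=\theta'f(u_0)$, and fix $v\in V$. For $u$ near $u_1$, expression \eqref{R4} is negative at $T=-\theta f(u)g(v)$, $r=r(u_0)$, $q=q(v)$, by continuity. It remains negative at $r=r(u)\geq r(u_0)$. Hence $R_\theta<0$ on a set of positive measure, and $\theta$ is not admissible.

It follows, using rational values of $\theta'$ and continuity, that $\theta<0$ is admissible if and only if, at almost every point, $R_{\theta'}\geq0$ for all $\theta'\in[\theta,0]$. By \eqref{R3} this is automatic where $\Delta\leq0$. Where $\Delta>0$,
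$$R_{\theta'}=(1-\theta'\Gamma)\big(1-\theta'(\Gamma+\sqrt\Delta)\big).$$
For $\theta'<0$ the first factor is strictly smaller than the second, so the condition is $\theta\Gamma\leq1$.
\end{proof}

\begin{ex}
Let $f=(1-u)^\gamma$ and $g=(1-v)^\gamma$ with $\gamma>1$. The admissible set is $[\theta_{\min},1]$, where
$$\theta_{\min}=-\min_{0<z<1}\ z^2\left(1+\frac{1+z^2}{\gamma z(1-z)}\right)^{2\gamma}.$$
The upper endpoint follows from $M=N=1$. For $\theta<0$, expression \eqref{R4} can be negative only if $T=z^2$ with $0<z<1$. Since $1-u=\gamma/(\gamma+r)$, fixing $T$ fixes $(\gamma+r)(\gamma+q)$. Under this constraint \eqref{R4} increases with $r+q$, so it is smallest for $r=q$. There it is negative exactly when $r>(1+z^2)/(z(1-z))$, while $-\theta=z^2(1+r/\gamma)^{2\gamma}$. This proves the formula. For $\gamma=3$ it gives $\theta_{\min}\approx-36.19$, in agreement with the numerical value in \cite[Example 4.1]{AS}.
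\end{ex}

Some additional assumption is needed in Theorem \ref{neg}, because the admissible set can be disconnected.

\begin{ex}\label{gap}
Let $g=f$, where
$$f(u)=\begin{cases}1-36u&0\leq u\leq1/40,\\ 1/(400u)&1/40\leq u\leq1/2,\\ (1-u)/100&1/2\leq u\leq1.\end{cases}$$
This function is convex and verifies B1 and B2. Also $fg\leq1-u\leq1-uv$, as assumed in \cite{KBM}.

The value $\theta=-100$ is admissible. If $u,v<1/40$, then $T\geq1$. If $u$ or $v$ lies in $(1/40,1/2)$, then $r=1$ or $q=1$. If $u$ or $v$ exceeds $1/2$, then $Trq=100\,uvf'g'\leq1$, because $|uf'|\leq1$ on $I$. In each case \eqref{R4} is nonnegative.

The value $\theta=-25$ is not admissible. As $u,v\uparrow1/40$ we have $T\to1/4$ and $r,q\to9$, so $R_\theta\to-8$. Since $\theta=0$ is admissible, the admissible set is not an interval.
\end{ex}

\section{The theorem in every dimension}

The necessary condition of Remark \ref{nec} and the sufficient condition of Theorem \ref{suff} coincide under C2. This gives our main result.

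\begin{theo}\label{main}
Let $d\geq2$ and
$$D_\theta(u_1,\dots,u_d)=\frac{u_1\cdots u_d}{1-\theta f_1(u_1)\cdots f_d(u_d)},$$
where each $f_i$ verifies:
\begin{itemize}
\item[C1.] $f_i$ is absolutely continuous, $f_i\geq0$, $f_i(1)=0$ and $\sup(f_i+uf_i')=1$.
\item[C2.] $a_i=-f_i'(1)$ exists, is finite, and $f_i+u|f_i'|\leq a_i$.
\end{itemize}
Number the variables so that $a_1=\min_ia_i$. Then $D_\theta$ is a copula if and only if
$$
\theta\in\left[-\frac1{a_1a_2\cdots a_d},\ \frac1{a_2\cdots a_d}\right]\quad\text{for even }d,
$$
$$
\theta\in\left[-\frac1{a_2\cdots a_d},\ \frac1{a_1a_2\cdots a_d}\right]\quad\text{for odd }d.
$$
\end{theo}
\begin{proof}
For both parities, $\theta$ lies in the stated interval if and only if
\begin{equation}\label{two}
1+\theta\prod_{i=2}^d(-a_i)\geq0\qquad\text{and}\qquad1+\theta\prod_{i=1}^d(-a_i)\geq0 .
\end{equation}
\begin{itemize}
\item[$\Longleftarrow)$] By Remark \ref{basic}, $M_i=a_i\geq1$. Among the sets $J$ whose size has the parity of $d$, the product $\prod_{i\in J}a_i$ is largest for $J=\{1,\dots,d\}$. Among the other sets it is largest for $J=\{2,\dots,d\}$. So \eqref{two} implies \eqref{J}, and Theorem \ref{suff} applies.
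\item[$\Longrightarrow)$] The inequalities \eqref{two} are the cases $\xi=1$ and $\xi=-a_1$ of Remark \ref{nec}.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
\leavevmode
\begin{itemize}
\item By Remark \ref{conc}, the case $d=2$ contains \cite[Theorem 7.1]{AS}. Without B4, the number $\alpha_2$ can exceed $\max\{a,b\}$ \cite[Section 6]{AS}. The upper endpoint is then still $1/\max\{a,b\}$, and not $1/\alpha_2$.

\item Under C1 and C2, $f_i+uf_i'$ has infimum $-a_i$ and supremum $1$. Hence $D_\theta$ is a copula exactly when its first-order expansion $u_1\cdots u_d(1+\theta f_1\cdots f_d)$, whose density is $1+\theta\prod(f_i+u_if_i')$, is one. For $d=2$ the latter copulas were characterized in \cite{RU}.

\item For $f_i=1-u$ the range is $[-1,1]$ in every dimension. For $d\geq3$ this family differs from the Archimedean Ali--Mikhail--Haq family, because all the $(d-1)$-dimensional margins of \eqref{Dd} are independence copulas.
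\end{itemize}
\end{rem}

\section*{Appendix}

Each generator in Table \ref{tab} verifies C1 and C2. By Remark \ref{basic}, C2 can be read from the second and third columns. Any $d\geq2$ of them, with repetitions allowed, may be combined in Theorem \ref{main}.

\begin{table}[h!]
\centering
\begin{tabular}{llccc}
\toprule
$f(u)$&$f-uf'$&$a$&Nonincreasing&Concave\\
\midrule
$1-u^\gamma,\ \gamma\geq1$&$1+(\gamma-1)u^\gamma$&$\gamma$&T&T\\
$\min\{1,\gamma(1-u)\},\ \gamma\geq1$&$1$ or $\gamma$&$\gamma$&T&T\\
$(1-u)(1+u^2)$&$1-u^2+2u^3$&$2$&T&\textbf{F}\\
$3u(1-u)$&$3u^2$&$3$&\textbf{F}&T\\
$4u^2(1-u)$&$8u^3-4u^2$&$4$&\textbf{F}&\textbf{F}\\
\bottomrule
\end{tabular}
\caption{Some generators covered by Theorem \ref{main} (T = true, F = false).}
\label{tab}
\end{table}

\end{document}
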